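# Strategy-proof Invitations Lose Only One Guest under Decreasing Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organizer wants a large event, but each agent will attend only if the number of attendees does not exceed her private cap. Lee and Shoham showed that no strategy-proof mechanism always finds a stable invitation in this setting. We ask how much attendance the organizer must give up to obtain strategy-proofness, and show that the answer is one guest. If the stable invitations have size $k$, our deterministic, polynomial-time, individually rational and strategy-proof mechanism invites $k$ or $k-1$ agents. No such mechanism, even a randomized one, always invites $k$. For deterministic mechanisms that also resist coalitions, the best fraction of $k$ that can be guaranteed is one half. If agents with single-peaked preferences may also demand a minimum attendance of up to $L$, the optimal worst-case loss grows linearly with $L$. The main ingredient is an explicit regular subgraph of the hypercube that lies between two consecutive Hamming balls.

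## 1 Introduction

Consider the host of a fundraising dinner whose potential guests dislike crowds. Each would be glad to attend a small dinner, and each has a cap on attendance beyond which she would rather stay home. If the host knew the caps, she would find the largest $k$ such that at least $k$ agents have a cap of $k$ or more, and invite $k$ of them. This is the size of every stable invitation in the sense of Lee and Shoham [11].

The caps are private, however, and the agents have two reasons to lie. An agent who expects to be invited may understate her cap to make the dinner smaller. An agent who expects to be left out may overstate it to obtain a seat. Lee and Shoham proved that stability and strategy-proofness are incompatible even when all agents have such *decreasing* preferences. They attributed this to the opposed interests of the organizer and the agents, and showed that the difficulty disappears when all agents prefer larger events.

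We ask what this conflict costs the organizer. *If truthful reporting must be a dominant strategy, and nobody may be invited to an event too large for her, how many of the $k$ seats can be filled?*

A simple ascending procedure fills half of them. There is reason to expect no more. An invitee must not be able to influence the size of the event, so the organizer apparently has to learn the size from the agents she leaves out. We show that one half is indeed optimal for deterministic mechanisms that resist coalitions.

Our main result is that a deterministic strategy-proof mechanism can nevertheless fill **all seats but one**, on every instance and for any number of agents. The mechanism asks only for the caps and uses $O(n^2)$ arithmetic operations for $n$ agents. It remains strategy-proof however each agent ranks the sizes up to her cap. An invitee cannot change the size of the event and stay invited, but she can change *who else* is invited. We use this freedom through a checksum of the agents' names.

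We also determine the limits of this result. The last seat cannot always be filled. Only the size of a stable invitation can be approximated, and not its membership: every deterministic, individually rational, strategy-proof mechanism sometimes invites no member of the unique stable invitation. Finally, once increasing and decreasing preferences are both allowed, attendance may be bounded by a constant on instances where half of all agents form a stable invitation.

Section 2 reviews earlier work. Section 3 gives the model and the results for capped preferences, and Section 4 proves the combinatorial lemma behind the mechanism. Section 5 treats agents who require a minimum attendance. Section 6 concludes.

## 2 Related Work

Our model is the Anonymous Stable Invitation Problem (ASIP) of Lee and Shoham [11]. They mention strategy-proof approximation as a general direction, without proposing a guarantee. ASIP is the single-activity case of the Group Activity Selection Problem of Darmann et al. [5], who show that stable outcomes exist under decreasing preferences. Darmann [4] studies the manipulability of exact solutions to that problem, including maximum individually rational assignments. Flammini and Varricchio [7] and Fomenko and Varricchio [8] study approximation under incentive constraints, but for additively separable utilities and the objective of social welfare.

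The closest work on mechanisms is by Long [13], who considers the selection of one group under single-peaked preferences over its size. Long gives efficient, individually rational and strategy-proof mechanisms, one of which lets agents vote on an ascending size. Our mechanism also ascends through the sizes, as clock auctions ascend through prices [15]. We claim no novelty for this format or for the simple guarantee of one half that it yields (Theorem 4(b)). Our contribution is the stopping and selection rule that improves $k/2$ to $k-1$. Jackson and Nicolò [10] study public goods with congestion, and show that strategy-proofness, efficiency and an outsider independence condition force a fixed number of consumers. We impose no such independence condition.

The guarantee resembles that of McAfee's double auction [14], which gives up at most one trade. There, an excluded trader can set the price for the others. Here the "price" paid by an invitee is the number of invitees, so price and quantity cannot be chosen separately. The difficulty of charging all winners a single price truthfully was studied by Goldberg and Hartline [9].

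We borrow several techniques. Aggarwal et al. [1] used hat-guessing strategies to design deterministic auctions, and Buhler et al. [3] treat hat guessing as a problem about degrees in the hypercube. The top layer of our construction is a sum complex in the sense of Linial, Meshulam and Rosenthal [12]. Choosing an element of a set by comparing its rank with the sum of the set is the idea behind the modular matchings of Duffus, Kierstead and Snevily [6]. Theorem 1 uses a standard alternating-sum argument, in the tradition of Walker [16] and of the parity argument of Alon et al. [2].

## 3 Invitations with Capped Preferences

### 3.1 Definitions and Notation

**Definition 1.** An *instance* consists of agents $N=\{1,\dots,n\}$, each with a total preorder $\succeq_i$ on the outcomes $\{0,1,\dots,n\}$. No positive outcome is indifferent to $0$. Agent $i$ *accepts* the size $s\geq1$ if $s\succ_i0$.

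An *invitation* is a set $S\subseteq N$. It gives the outcome $|S|$ to its members and the outcome $0$ to everyone else. It is *individually rational* if all its members accept $|S|$. It is *stable* if, in addition, no agent outside $S$ accepts $|S|+1$.

**Definition 2.** A preference is *capped*, with cap $h_i\in\{0,\dots,n\}$, if the accepted sizes are exactly $1,\dots,h_i$. For an instance with capped preferences we write
$$A_s=\{i\in N:h_i\ge s\},\qquad k=\max\{s\geq 0:|A_s|\ge s\}.$$

Capped preferences include all the decreasing (DEC) preferences of [11]. Our impossibility results use only the following strictly decreasing and strictly increasing (INC) preferences, both as true preferences and as misreports:
$$\mathrm{dec}(h):\quad 1\succ2\succ\dots\succ h\succ0\succ h+1\succ\dots\succ n,$$
$$\mathrm{inc}(l):\quad n\succ n-1\succ\dots\succ l\succ0\succ l-1\succ\dots\succ1.$$

**Definition 3.** A deterministic *mechanism* maps each profile of reports from a given domain to an invitation. It is *individually rational* if its output is always individually rational for the reports. It is *strategy-proof* if no agent can obtain a strictly better outcome by misreporting, whatever the others report.

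A randomized mechanism returns a lottery over invitations. It is individually rational if every invitation in the support is. It is strategy-proof if truthful reporting maximizes expected utility for every utility function that represents the agent's preference.

A set $U$ of outcomes is an *upper set* of a preference if $x\in U$ and $y\succeq x$ imply $y\in U$. If $u$ represents the preference, then so does $\mathbf 1_U+\varepsilon u$ for every $\varepsilon>0$. Letting $\varepsilon\to0$ shows that, in a strategy-proof mechanism, truthful reporting maximizes the probability of an outcome in $U$. Applying this in both directions gives the following fact.

> $(*)$ Fix the other agents' reports. If $U$ is an upper set of two preferences, then the probability that an agent's outcome lies in $U$ is the same under both reports.

### 3.2 Examples

It is not enough to compute $k$ and then leave a seat empty.

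**Example 1 (An invitee may understate her cap).** Suppose that the organizer chooses the size $\max\{1,k-1\}$ and invites the lowest-numbered agents who accept it. With three agents of type $\mathrm{dec}(3)$, she invites $\{1,2\}$. If agent 1 reports the cap 2, then $k$ drops to 2 and agent 1 is invited alone, which she prefers.

**Example 2 (An outsider may overstate her cap).** Suppose instead that the organizer invites the $\max\{1,k-1\}$ agents with the largest caps. With caps $(2,1,1)$ she invites $\{1\}$. If agent 2 reports the cap 3, then $k=2$ and agent 2 is invited alone.

### 3.3 The Non-strategic Case

The following elementary description identifies our benchmark. The existence statement is a special case of a result in [5].

**Lemma 1.** *With capped preferences, every individually rational invitation has size at most $k$. The stable invitations are exactly the sets $S$ with $A_{k+1}\subseteq S\subseteq A_k$ and $|S|=k$, and at least one exists.*

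*Proof.* A set $S$ of size $s$ is individually rational if and only if $S\subseteq A_s$, which implies $s\le k$. It is stable if and only if, in addition, $A_{s+1}\subseteq S$. A stable invitation of size $s$ therefore exists if and only if $|A_{s+1}|\le s\le|A_s|$. Since $|A_s|-s$ is strictly decreasing in $s$, this holds precisely for $s=k$. ∎

### 3.4 The Strategic Case

#### 3.4.1 Impossibility Results

We first show that some loss of attendance is unavoidable, at every scale.

**Theorem 1.** *Let $1\le t<n$. No individually rational strategy-proof mechanism, even a randomized one, invites $k$ agents with probability one on every instance whose preferences are $\mathrm{dec}(t)$ or $\mathrm{dec}(t+1)$.*

*Proof.* Suppose that such a mechanism exists. For $H\subseteq N$, give the preference $\mathrm{dec}(t+1)$ to the agents in $H$ and $\mathrm{dec}(t)$ to the others. Let $q_i(H)$ be the probability that the outcome of agent $i$ lies in $\{1,\dots,t\}$. By $(*)$, $q_i(H)$ does not depend on whether $i\in H$. Hence $\sum_H(-1)^{|H|}q_i(H)=0$.

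We have $k=t$ if $|H|\le t$, and $k=t+1$ otherwise. So $\sum_iq_i(H)$ equals $t$ in the first case and $0$ in the second. Summing over $i$ gives
$$0=t\sum_{j=0}^t(-1)^j\binom nj=t(-1)^t\binom{n-1}{t},$$
which is false. ∎

One might hope to invite most members of some stable invitation. The next theorem rules this out, which is why we measure a mechanism by attendance.

**Theorem 2.** *Let $1\le t<n$. For $H\subseteq N$, let $P^H$ give $\mathrm{dec}(n)$ to the agents in $H$ and $\mathrm{dec}(t)$ to the others. If $|H|=t$, then $H$ is the unique stable invitation of $P^H$. For every individually rational strategy-proof mechanism, there is such a set $H$ for which the expected number of invited members of $H$ is at most $t^2/(n-t+1)$. If the mechanism is deterministic and $n\ge t^2+t$, it invites no member of this $H$.*

*Proof.* Whenever $|H|\le t$ we have $k=t$, so at most $t$ agents are invited. Uniqueness for $|H|=t$ follows from Lemma 1. Let $q_i(H)$ be the probability that $i$ is invited at $P^H$. For $|H|=t$ and $i\in H$, applying $(*)$ to $\{1,\dots,t\}$ gives $q_i(H)=q_i(H\setminus\{i\})$. Therefore
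$$\sum_{|H|=t}\ \sum_{i\in H}q_i(H)=\sum_{|G|=t-1}\ \sum_{i\notin G}q_i(G)\le t\binom n{t-1}.$$
Dividing by $\binom nt$ gives the bound, which is less than one when $n\ge t^2+t$. ∎

#### 3.4.2 Easiness Result (Strategy-proof Mechanism)

Our mechanism tries the sizes $s=1,2,\dots$ in turn. At size $s$ it looks at which agents of $A_s$ also accept $s+1$. It then either moves on, or stops and invites $s$ agents. Each invitee must be someone who would also have been invited had she given the opposite answer about $s+1$. The next definition captures this requirement. We write $\triangle$ for symmetric difference.

**Definition 4.** A *selector of degree $s$* on a finite set $A$ consists of a family $\mathcal F$ of subsets of $A$ and, for each $T\in\mathcal F$, a set $W(T)\subseteq A$ of exactly $s$ elements, such that
$$i\in W(T)\quad\Longrightarrow\quad T\triangle\{i\}\in\mathcal F\ \text{ and }\ i\in W(T\triangle\{i\}).\tag{1}$$

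Equivalently, a selector is an $s$-regular subgraph of the hypercube on $A$. Its vertex set is $\mathcal F$, and $W(T)$ lists the directions of the edges at $T$.

**Lemma 2.** *For every ordered set $A$ and every $1\le s\le|A|$, there is a selector $(\mathcal F_{A,s},W_{A,s})$ of degree $s$ on $A$ such that:*

1. *every subset of size at most $s$ belongs to $\mathcal F_{A,s}$;*
2. *every other member $T$ of $\mathcal F_{A,s}$ has size $s+1$ and satisfies $W_{A,s}(T)\subseteq T$.*

*Membership in $\mathcal F_{A,s}$ can be tested with $O(|A|)$ arithmetic operations, and $W_{A,s}(T)$ can be computed with $O(|A|^2)$.*

We prove Lemma 2 in Section 4. Sets of agents are always ordered by the agents' numbers.

**Algorithm 1 (Strategy-proof mechanism for capped preferences).** The input is the list of reported caps, and the sets $A_s$ are computed from it.

1. If $A_1=\emptyset$, return $\emptyset$.
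2. For $s=1,2,\dots,n$: if $A_{s+1}\in\mathcal F_{A_s,s}$, return $W_{A_s,s}(A_{s+1})$.

**Theorem 3.** *For capped preferences, Algorithm 1 is individually rational and strategy-proof, and uses $O(n^2)$ arithmetic operations. On every instance, either it invites exactly $k$ agents, or there is a unique stable invitation and it invites all but one of its members. In particular, it always invites at least $k-1$ agents.*

*Proof.* **Attendance.** If $A_1=\emptyset$, then $k=0$. Otherwise, whenever stage $s$ is reached we have $|A_s|\ge s$, so the selector is defined. This is clear for $s=1$. If stage $s$ does not stop, then $|A_{s+1}|\ge s+1$ by property 1 of Lemma 2. Since $A_{n+1}=\emptyset$, some stage $s$ stops. It returns $s$ members of $A_s$, which is an individually rational invitation.

If $|A_{s+1}|\le s$, then $k=s$. Otherwise $|A_{s+1}|=s+1$ by property 2, so $k=s+1$. In this case $A_{s+1}$ is the unique stable invitation by Lemma 1, and the output is a subset of it by property 2.

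The algorithm makes at most $n$ membership tests and evaluates $W$ at most once, which gives the running time.

**Strategy-proofness.** Fix an agent $i$ and the reports of the others. Suppose that some report gets $i$ invited at stage $s$. That report is at least $s$. We claim that every report of at least $s$ gets her invited at stage $s$.

Changing from one such report to another leaves $A_1,\dots,A_s$ unchanged. The earlier stages therefore run as before, and stage $s$ uses the same selector. The set $A_{s+1}$ is either unchanged or replaced by $A_{s+1}\triangle\{i\}$. By (1), stage $s$ still stops and still invites $i$. This proves the claim.

It follows that there is at most one size at which $i$ can be invited, since any such size is also the one she obtains by reporting $n$. If there is none, her report does not affect her outcome. If there is one, say $s$, then reports of at least $s$ give her the outcome $s$ and all other reports give her $0$. She prefers $s$ to $0$ exactly when her true cap is at least $s$. Hence truthful reporting is optimal. ∎

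In effect, each agent faces a take-it-or-leave-it offer determined by the other agents. The selector coordinates these offers so that all accepted offers name the same size, and exactly that many are accepted.

Algorithm 1 invites somebody whenever $k\ge1$. When preferences are strictly decreasing, its output is therefore Pareto efficient: any other invitation either drops an invitee or makes the event larger for all of them. The organizer can also number the agents uniformly at random. This treats the agents symmetrically and preserves Theorem 3 for every realization.

#### 3.4.3 Note on Coalitions

A deterministic mechanism is *weakly group strategy-proof* if no coalition has a joint misreport that makes all its members strictly better off. We call it *guest-independent* if an invitee cannot change the invitation by any report that keeps her invited at the same size. Either requirement raises the loss from one guest to half of the guests.

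**Theorem 4.**

*(a) Let $t\ge1$ and $n\ge t^2+t$. Consider a deterministic, individually rational, strategy-proof mechanism that is weakly group strategy-proof or guest-independent. There is an instance with strictly decreasing preferences and $k\ge t$ on which it invites at most $k/2$ agents.*

*(b) For capped preferences, some deterministic, individually rational mechanism has both properties and always invites at least $k/2$ agents.*

*Proof.* (a) By Theorem 2, there is a set $H$ of size $t$ such that the invitation $S$ chosen at $P^H$ is disjoint from $H$. Let $s=|S|\le t$. If $s=0$ we are done. Otherwise the instance $P^{H\cup S}$ has $k=t+s\ge2s$, and it suffices to show that at most $s$ agents are invited there.

Suppose that the mechanism is weakly group strategy-proof. If it invited more than $s$ agents at $P^{H\cup S}$, every member of $S$ would strictly prefer the invitation $S$. They could obtain it by jointly reporting $\mathrm{dec}(t)$, a contradiction.

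Suppose instead that it is guest-independent. Starting from $P^H$, change the reports of the members of $S$ to $\mathrm{dec}(n)$, one at a time. By $(*)$, applied to $\{1,\dots,s\}$ and $\{1,\dots,s-1\}$, the agent whose report changes keeps the outcome $s$. So the invitation remains $S$ throughout.

(b) Modify stage $s$ of Algorithm 1 as follows. Let $C$ consist of the first $s$ agents of $A_s$, and return $C$ if $|A_{s+1}\setminus C|\le s$. As before, $|A_s|\geq s$ at every stage reached. On stopping we have $|A_{s+1}|\le2s$, so $k\le2s$.

Suppose that all members of a coalition gain strictly by a misreport. Then they are all invited, at a size $s$ that they truly accept. Their true and false caps are all at least $s$, so both profiles give the same sets $A_1,\dots,A_s$ and the same $C$ at stage $s$. The coalition lies in $C$, so $A_{s+1}\setminus C$ is also the same. The two profiles thus give the same invitation, a contradiction. The same comparison, for two reports of a single invitee, proves guest-independence. ∎

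## 4 Construction of Selectors

We now prove Lemma 2. Most of the work goes into the following variant, in which the family is one level lower.

**Lemma 3.** *For all $1\le r\le m$, there is a selector $(\mathcal F,W)$ of degree $r$ on $M=\{0,\dots,m-1\}$ such that $\mathcal F$ contains every set of size less than $r$ and no set of size greater than $r$. Moreover, $W(T)=T$ for every $T\in\mathcal F$ of size $r$. Testing membership takes $O(m)$ arithmetic operations, and computing $W(T)$ takes $O(m^2)$.*

For $r=1$ we take $\mathcal F=\{\emptyset,\{0\}\}$ and $W\equiv\{0\}$. From now on, let $r\ge2$.

### 4.1 Definitions and Notation

We identify $M$ with the residues modulo $m$, and all congruences are modulo $m$. Let $\sigma(T)$ be the sum of the elements of $T$ modulo $m$. Let $R$ consist of the $r$ distinct residues $1,\dots,r$. Our family is
$$\mathcal F=\{T:|T|<r\}\ \cup\ \{T:|T|=r,\ \sigma(T)\in R\}.$$

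When $m$ is a prime greater than $r$, there is a short way to finish. At a set $T$ with $|T|<r$, select $i$ if
$$\sigma(T)+(r-|T|)\,i\in R.$$
The left-hand side is unchanged when $i$ is added to or removed from $T$, and it takes every value once as $i$ varies. For composite $m$ the second property can fail. In the mechanism $m$ depends on the reports, so we need a rule that works for every $m$.

**Definition 5.** Let $X\subseteq M$ have size $r-1$. Put
$$I(X)=\{i\in M:\sigma(X)+i\in R\},$$
which is a set of exactly $r$ elements.

For $p\in M\setminus X$, represent the elements of $X$ by integers $p<x_1<\dots<x_{r-1}<p+m$. For $1\le j\le r-1$, form the list
$$E_j=(x_1-1,\ \dots,\ x_j-1,\ \ x_j,\ \dots,\ x_{r-1}).$$
Define $K_p(X)\subseteq X$ by
$$K_p(X)=\{x_j:\ j-\sigma(X)\text{ is congruent to an entry of }E_j\}.$$
Finally, let $K(X)=K_p(X)$, where $p$ is the least element of $M\setminus X$.

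Each list $E_j$ is strictly increasing and lies in $[p,p+m-1]$. Its $r$ entries are therefore distinct modulo $m$.

**Definition 6.** For $|T|\le r-1$, let $\operatorname{pad}(T)$ be the set obtained by adding to $T$ the least $r-1-|T|$ elements of $M\setminus T$. For $T\in\mathcal F$ and $i\in M$, write $Y=T\cup\{i\}$. We put $i$ in $W(T)$ if either

- $|Y|=r$ and $\sigma(Y)\in R$, or
- $|Y|\le r-1$ and $i\in K(\operatorname{pad}(Y))$.

### 4.2 Example

**Example 3.** Let $m=4$ and $r=3$, and write sets as strings. The family $\mathcal F$ consists of all sets of size at most two, together with $012$, $023$ and $123$. Definition 6 gives the following selector.

| $T$ | $W(T)$ |
|---|---|
| $\emptyset,\ 0,\ 1,\ 2,\ 3,\ 02,\ 12,\ 23$ | $013$ |
| $01,\ 012$ | $012$ |
| $03,\ 023$ | $023$ |
| $13,\ 123$ | $123$ |

For instance, element $1$ is selected at both $T=0$ and $T=01$. Her answer does not affect her own selection, but it decides whether $3$ or $2$ is selected with her.

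### 4.3 Two Counting Lemmas

A set $X$ of size $r-1$ has $r-|X\cap I(X)|$ supersets of size $r$ in $\mathcal F$. The first lemma says that $K_p(X)$ supplies exactly the missing number of edges.

**Lemma 4.** *If $|X|=r-1$ and $p\notin X$, then $|K_p(X)|=|X\cap I(X)|$.*

*Proof.* Since the entries of each list are distinct modulo $m$, the size of $K_p(X)$ is the number of pairs $(j,e)$ in which $e$ is an entry of $E_j$ and $j-\sigma(X)\equiv e$. We group these pairs by the element $x_a$ from which $e$ arises.

The entry $x_a$ occurs for $1\le j\le a$, and the condition is $\sigma(X)+x_a\equiv j$. The entry $x_a-1$ occurs for $a\le j\le r-1$, and the condition is $\sigma(X)+x_a\equiv j+1$. Together, the right-hand sides run through $1,\dots,r$ once each. So $x_a$ accounts for one pair if $x_a\in I(X)$, and for none otherwise. ∎

The second lemma handles all the lower levels at once.

**Lemma 5.** *Let $|X|=r-1$, let $p\in X$, and let $Q=X\setminus\{p\}$. Then*
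$$\bigl|\{i\in M\setminus X:\ i\in K_p(Q\cup\{i\})\}\bigr|+|X\cap I(X)|=r.\tag{2}$$

*Proof.* Represent $M$ by the integers $p,\dots,p+m-1$. Call the elements outside $X$ *gaps*. There are $g=m-r+1\geq1$ of them. For an integer $b$, let $\gamma(b)$ be the number of gaps smaller than $b$. Put $\tau=-\sigma(X)$.

We first express the left-hand side of (2) as the number of occurrences of $\tau$ in a list of residues. The rank of a gap $i$ in $Q\cup\{i\}$ is $j=i-p-\gamma(i)$. Also $\sigma(Q\cup\{i\})\equiv\sigma(X)-p+i$. Hence
$$j-\sigma(Q\cup\{i\})\equiv\tau-\gamma(i).$$
So $i\in K_p(Q\cup\{i\})$ if and only if $\tau$ is congruent to one of the following $r$ numbers, which are distinct modulo $m$:

- **(A)** for each $b\in Q$, the number $b+\gamma(i)$ if $i<b$, or $b+\gamma(i)-1$ if $i>b$;
- **(B)** the two numbers $i+\gamma(i)-1$ and $i+\gamma(i)$.

Similarly, an element $b\in X$ lies in $I(X)$ if and only if $\tau$ is congruent to one of the following $r$ numbers, which are also distinct modulo $m$:

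- **(C)** $b-r,\ \dots,\ b-1$.

Collect, with multiplicity, the numbers (A) and (B) for all gaps $i$ and the numbers (C) for all $b\in X$. It suffices to show that every residue occurs exactly $r$ times in this collection.

Fix $b\in Q$. Its numbers (C), followed by its numbers (A) for the gaps $i<b$, form the consecutive run
$$b-r,\ \dots,\ b+\gamma(b)-1.$$
Its numbers (A) for the gaps $i>b$ form the run
$$b+\gamma(b)-1,\ \dots,\ b+g-2,$$
which is empty if $\gamma(b)=g$. Set aside the last number of the first run. What remains of the two runs is $b-r,\dots,b+g-2$, which consists of $g+r-1=m$ consecutive integers. As $|Q|=r-2$, these runs together cover every residue $r-2$ times.

The numbers not yet counted are the numbers (C) for $p$, the number $b+\gamma(b)-1$ set aside for each $b\in Q$, and all the numbers (B). Define $f(b)=b+\gamma(b)-1$. For $p<b<p+m$, the difference $f(b+1)-f(b)$ is $1$ if $b\in Q$ and $2$ if $b$ is a gap. In both cases, the uncounted numbers belonging to $b$ are exactly $f(b),\dots,f(b+1)-1$.

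Since $f(p+1)=p$ and $f(p+m)=p+2m-r$, these numbers form the run $p,\dots,p+2m-r-1$. The numbers (C) for $p$ extend it to
$$p-r,\ \dots,\ p+2m-r-1.$$
These $2m$ consecutive integers cover every residue twice. Every residue thus occurs $(r-2)+2=r$ times. ∎

### 4.4 Proofs of Lemmas 2 and 3

*Proof of Lemma 3.* Whether $i\in W(T)$ depends only on $i$ and $T\cup\{i\}$. If $i\in W(T)$, then both $T\cup\{i\}$ and $T\setminus\{i\}$ belong to $\mathcal F$. So (1) holds. It remains to show that $|W(T)|=r$ for every $T\in\mathcal F$.

If $|T|=r$, then $W(T)=T$.

If $|T|=r-1$, then $W(T)$ is the disjoint union of $K(T)$ and $I(T)\setminus T$. By Lemma 4, its size is $|I(T)|=r$.

Now let $|T|\le r-2$. Put $X=\operatorname{pad}(T)$, and let $p$ be the largest element of $X\setminus T$. Then $\{0,\dots,p\}\subseteq X$.

- For $i\in X$ we have $\operatorname{pad}(T\cup\{i\})=X$. Thus $W(T)\cap X=K(X)$, which has $|X\cap I(X)|$ elements by Lemma 4.
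- For $i\notin X$ we have $i>p$ and $\operatorname{pad}(T\cup\{i\})=(X\setminus\{p\})\cup\{i\}$. The least element missing from this set is $p$. Thus $i\in W(T)$ if and only if $i\in K_p((X\setminus\{p\})\cup\{i\})$.

Lemma 5 now gives $|W(T)|=r$.

Testing membership in $\mathcal F$ requires one sum. Testing whether $i\in W(T)$ requires at most one padding, one sum and one list. This gives the stated running times. ∎

*Proof of Lemma 2.* Identify $A$ with $\{1,\dots,a\}$. For $T\subseteq A$, put
$$v=\min\bigl(T\cup\{a-s\}\bigr),\qquad B=\{v+1,\dots,a\}.$$
Then $|B|\ge s$ and $T\setminus B\subseteq\{v\}$. Let $(\mathcal F_B,W_B)$ be the selector of degree $s$ on $B$ given by Lemma 3. We put $T$ in $\mathcal F_{A,s}$ if $T\cap B\in\mathcal F_B$, and in that case we set
$$W_{A,s}(T)=W_B(T\cap B).$$
Adding or removing an element of $B$ does not change $v$, and hence does not change $B$. So (1) is inherited from $(\mathcal F_B,W_B)$.

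For property 1, let $|T|\le s$. If $|T\cap B|<s$, then $T\cap B\in\mathcal F_B$. Otherwise $T\subseteq B$, so $v\notin T$. This forces $v=a-s$, and so $|B|=s$ and $T=B$. For any $i\in B$, the set $W_B(B\setminus\{i\})$ has $s$ elements and therefore contains $i$. By (1), $B\in\mathcal F_B$.

For property 2, let $T\in\mathcal F_{A,s}$ with $|T|>s$. Since $|T\cap B|\le s$ and $|T\setminus B|\le1$, we have $|T|=s+1$ and $|T\cap B|=s$. By Lemma 3, $W_{A,s}(T)=T\cap B\subseteq T$.

The running times follow from those in Lemma 3. ∎

This completes the proof of Theorem 3.

## 5 An Extension to Minimum Sizes

An agent may also refuse an event that is too small. In a *single-peaked* preference [11], the accepted sizes form an interval $[l_i,h_i]$, possibly empty, and are ranked in a single-peaked way. For $1\le L\le n$, let $\mathcal S_L$ be the domain of single-peaked preferences that either accept no size or have $l_i\le L$. The organizer knows $L$, but not the individual preferences.

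Increasing preferences alone cause no loss of attendance [11], and decreasing preferences alone cause a loss of one. When both are allowed, the loss is governed by $L$.

**Theorem 5.**

*(a) On $\mathcal S_L$ there is a deterministic, polynomial-time, individually rational and strategy-proof mechanism with the following guarantee. If the largest individually rational invitation has size $\kappa\ge L$, the mechanism invites at least $\kappa-1$ agents. In particular, it never loses more than $\max\{1,L-1\}$ guests.*

*(b) Let $L\ge4$ and $J=\lfloor L/4\rfloor$. For every individually rational strategy-proof mechanism on $\mathcal S_L$, even a randomized one, there is an instance with a stable invitation of size at least $2J$ on which the expected attendance is less than $5$. If $n=4J$, this instance can be chosen with one DEC-preference and $n-1$ INC-preferences.*

*Proof.* (a) Take an agent's cap to be the largest size she accepts, or $0$ if there is none. For $s\ge L$, she accepts $s$ exactly when her cap is at least $s$. Return $\emptyset$ if $|A_L|<L$, and otherwise run the loop of Algorithm 1 starting from $s=L$. Only sizes of at least $L$ are ever offered, so the proof of Theorem 3 applies with $A_L,\dots,A_s$ in place of $A_1,\dots,A_s$. If $\kappa\ge L$, then $|A_L|\ge L$ and $\kappa=\max\{s:|A_s|\ge s\}$, which gives the guarantee.

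(b) Fix $4J-2$ *background* agents, distinct from agents 1 and 2. Of these, $2J-2$ have the preference $\mathrm{inc}(2J)$, and two have $\mathrm{inc}(2j)$ for each $j=J+1,\dots,2J$. Any agents beyond these $4J$ have $\mathrm{dec}(0)$. For $J\le u\le v\le2J$, let $P^{u,v}$ be the instance in which agent 1 has $\mathrm{dec}(2v)$ and agent 2 has $\mathrm{inc}(2u)$.

Only agent 1 accepts sizes below $2J$. A size $t\ge2J$ is accepted by exactly $\min\{2\lfloor t/2\rfloor,4J\}-2$ background agents. The individually rational invitations of $P^{u,v}$ are therefore $\emptyset$, $\{1\}$, and the sets $S_j$ for $u\le j\le v$. Here $S_j$ consists of agents 1 and 2 and the $2j-2$ background agents who accept $2j$. Each such $S_j$ is stable, since no agent outside it accepts $2j+1$.

Let $\pi_j(u,v)$ be the probability that $S_j$ is chosen at $P^{u,v}$. This is also the probability that agent 1 receives the outcome $2j$, and likewise for agent 2.

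The sets $\{1,\dots,2j\}$ and $\{1,\dots,2j-1\}$ are upper sets of both $\mathrm{dec}(2j)$ and $\mathrm{dec}(4J)$. The sets $\{2j,\dots,n\}$ and $\{2j+1,\dots,n\}$ are upper sets of both $\mathrm{inc}(2j)$ and $\mathrm{inc}(2J)$. Applying $(*)$ to agent 1 and then to agent 2 gives
$$\pi_j(j,j)=\pi_j(j,2J)=\pi_j(J,2J).$$
Over $j=J,\dots,2J$, the right-hand sides sum to at most one. So $\pi_j(j,j)\le1/(J+1)$ for some $j$. The instance $P^{j,j}$ has a stable invitation of size $2j\ge2J$, and its expected attendance is at most $1+4J/(J+1)<5$. ∎

In this construction, agents 1 and 2 can each veto every large event, and they rank those events in opposite orders. With capped preferences, an agent who withdraws lowers the largest feasible size by at most one, so no agent has such a veto.

## 6 Contributions and Future Work

We determined the attendance that strategy-proofness costs on the domain where Lee and Shoham proved their impossibility result for ASIP. Although no mechanism can preserve the membership of a stable invitation, an explicit deterministic mechanism preserves its size up to one guest. Table 1 summarizes the results.

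| Preferences | Incentive requirement | Achievable | Limit |
|---|---|---|---|
| Increasing [11] | strategy-proof | no loss | none |
| Capped, including decreasing | strategy-proof | $k-1$ guests | $k$ cannot be guaranteed |
| Capped, including decreasing | weakly group strategy-proof, deterministic | $k/2$ guests | no larger fraction of $k$ |
| Single-peaked with $l_i\le L$ | strategy-proof | loss at most $\max\{1,L-1\}$ | expected loss can exceed $2\lfloor L/4\rfloor-5$ |

*Table 1: Worst-case attendance of individually rational mechanisms.*

Theorem 3 also has a reading with money. Suppose that serving $s$ agents costs $c(s)$ per agent, where $c$ is nondecreasing, and that each agent has a private value for being served. The sizes at which an agent is willing to pay form an initial interval. Algorithm 1 then serves at least $k-1$ agents, where $k$ is the largest number who would voluntarily share the cost equally. It does so truthfully, with equal payments that cover the cost exactly.

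Several questions remain. Theorem 1 shows that a randomized mechanism must sometimes lose a guest, but it does not determine the smallest worst-case *expected* loss. Theorem 4 uses large coalitions, and we do not know what attendance is possible if only coalitions of bounded size must be deterred. Finally, when several activities take place in parallel and preferences over their sizes are decreasing, it is natural to ask whether the loss can be bounded in terms of the number of activities alone.
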